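# Coordinate Purification: How to Learn the Optimal ℓ∞-Robust Classifier from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ∞ ball is the standard threat model for adversarial examples, but efficient agnostic learning against it is poorly understood, even for Gaussian inputs. The usual tools are Euclidean, and lose a factor $\sqrt d$ in the radius.

We show that this loss is caused by a *dense mixture* in the labels, which no robust classifier can use and which the learner can remove. For standard Gaussian inputs, **arbitrary labels**, and any constant radius $r\le1$ and accuracy $\varepsilon$, we give a polynomial-time algorithm that uses $O(\log d)$ samples. Its ℓ∞-robust error at radius $(1-\varepsilon)r$ is within $\varepsilon$ of the best robust error of **any classifier** at radius $r$.

The result extends to every $\ell_p$ with $p>2$. It also extends to every smaller radius, with $\mathsf{poly}(1/r)\log d$ samples, if the benchmark is also robust to a Euclidean ball of small constant radius. For halfspaces and intersections of constantly many halfspaces, neither this condition nor the slack in the radius is needed. We prove a sample bound of the same form for every known strongly log-concave marginal. Finally, we show that logarithmic sample complexity fails for $p=2$, and fails for general isotropic log-concave marginals.

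## 1 Introduction

An accurate classifier can often be fooled by a small change to every input coordinate [19]. Robustness to these ℓ∞ perturbations has become the main benchmark for adversarial training [24].

Most of the theory for this threat model is negative. Robust generalization can cost a factor of about $\sqrt d$ in samples [29], and it can be computationally hard when ordinary learning is easy [11]. Randomized smoothing, the general method for making a classifier robust, certifies an ℓ∞ radius of only about $1/\sqrt d$ at a constant noise level [7, 21].

Under Gaussian-like inputs, efficient agnostic robust learners have recently been found for Euclidean perturbations [22, 23]. They cannot be applied by enclosing the ℓ∞ ball in a Euclidean ball. That ball has radius $r\sqrt d$, and for $r\sqrt d\gg1$, Gaussian concentration leaves no nontrivial robust classifier. This raises the following questions.

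> **Questions**
>
> *Under Gaussian inputs and arbitrary labels, can the optimal ℓ∞-robust error be approached in polynomial time? How many samples does it take?*

**Our results.** We answer both questions.

1. For constant radius and accuracy, polynomial time and $O(\log d)$ samples suffice to compete with all classifiers, up to a factor $1-\varepsilon$ in the radius. No concept class is assumed (Theorem 5.1).
2. For radii that shrink with $d$, the time remains polynomial and the sample size is $\mathsf{poly}(1/r)\log d$, provided the benchmark also resists a small Euclidean ball. For halfspaces and polytopes with constantly many facets, this gives optimal robust error plus $\varepsilon$ against the ℓ∞ ball alone, at the same radius (Corollary 5.2).
3. Logarithmically many labels suffice for every known strongly log-concave marginal, even with dependent coordinates (Theorem 5.4).
4. The factor $\log d$ is optimal. The conditions $p>2$ and *strong* log-concavity cannot be dropped (Theorem 5.5).

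**Coordinate purification: why dense perturbations help the learner.** Our starting point is the feature purification principle of Allen-Zhu and Li [1]. For two-layer networks on sparse coding data, they showed that a trained neuron is a pure feature plus a small dense mixture. The mixture barely affects clean predictions, but an attacker can exploit it, and robustness is obtained by removing it. We apply this decomposition to an arbitrary label distribution.

> **The Principle of Coordinate Purification**
>
> For fixed accuracy and a fixed amount of Euclidean robustness, the labels split into a pure part on $O(1/r^2)$ coordinates and a dense mixture that is nearly uncorrelated with every robust score. On the pure coordinates, the ℓ∞ ball of radius $r$ has *constant* Euclidean radius.

The first sentence explains the sample complexity. The second explains the running time, because smoothing controls a function on Euclidean balls of constant radius.

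**Why a first-order attacker suffices.** Allen-Zhu and Li also showed that, in their model, training against the fast gradient method (FGM) protects against all perturbations. Their network is almost linear on the threat set. A general classifier is not, so we give the model one extra input, the attacker's budget, and apply FGM to infinitesimal changes of this budget. The resulting training problem is convex.

**Scope.** Our efficient algorithm is for the standard Gaussian marginal. The log-concave theorem bounds only the number of labels. The running time is doubly exponential in the inverse accuracy, so the algorithm is not practical.

### 1.1 Related Works

**Efficient robust learning.** Halfspaces can be robustly learned in the realizable and random-noise settings [25]. Distribution-free proper agnostic learning has a running time exponential in a power of the inverse margin [16]. For halfspaces under log-concave marginals, Zou, Frei and Gu [31] obtain ℓ∞-robust error $O(d^{1/4}\,\mathsf{OPT})$ by adversarial training. Their algorithm is much faster than ours and covers more marginals, while ours reaches $\mathsf{OPT}+\varepsilon$.

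The closest works are those of Lange and Vasilyan [23] and of Lange, Marcussen and Vasilyan [22]. To our knowledge, their guarantees concern Euclidean perturbations, for which $\Omega(d)$ samples are unavoidable.

**Threat models and smoothing.** A small slack in the radius is the tolerant model of [2]. Convex hulls of norm balls appear in [15]. Projecting before smoothing was proposed in [28].

**Junta theorems.** Friedgut [18] proved that Boolean functions of small total influence nearly depend on few coordinates. Austin [3] and Bouyrie [9] gave continuous versions for product measures. Related influence inequalities appear in [14], and [20] treats discrete mixing measures.

Lemma B.1 uses the same hypercontractive argument, but tracks two Lipschitz constants separately. This is what keeps the number of coordinates polynomial in $1/r$. We do not know an earlier version of Theorem E.1, which needs no product structure. Thresholding low-degree coefficients to obtain logarithmic sample complexity follows [17].

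**Convex formulations.** Relaxing robust classification to real-valued functions and then thresholding is studied in [12]. Our budget variable is modeled on the dual of dynamic optimal transport [6]. Lemma A.2 is a form of Wang's Harnack inequality [30].

## 2 Preliminaries

We write $\|\cdot\|_p$ for vector norms, $\|\cdot\|_{L^p}$ for function norms, and $B_p(r)$ for the $\ell_p$ ball of radius $r$. Let $\gamma$ be the standard Gaussian measure, let $d\ge2$, and set $\mathsf{sign}(0)=1$. Running time counts real arithmetic operations and Gaussian draws.

**Data model.** Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are i.i.d., with $x\sim\gamma$ unless stated otherwise. The law of $y$ given $x$ is arbitrary. Let $\varphi(x)=\mathbb E[y\mid x]$.

**Threat model.** Fix $p\in(2,\infty]$ with dual exponent $q$, and put $\beta=\frac12-\frac1p=\frac1q-\frac12$. For $0<r\le\rho\le1$, define

$$\mathcal K=\mathrm{conv}\big(B_p(r)\cup B_2(\rho)\big),\qquad |v|_*=\max_{\delta\in\mathcal K}\langle v,\delta\rangle=\max\{r\|v\|_q,\ \rho\|v\|_2\}.$$

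**When $\rho=r$, the set $\mathcal K$ is exactly $B_p(r)$.** When $v$ is a gradient, the maximizing $\delta$ is the FGM perturbation.

**Robust error.** For a classifier $f:\mathbb R^d\to\{\pm1\}$, let

$$\mathcal E_{\mathcal K}(f)=\Pr[\exists\delta\in\mathcal K:\ f(x+\delta)\ne y],\qquad \mathsf{OPT}_{\mathcal K}=\inf_f\mathcal E_{\mathcal K}(f),$$

where the infimum is over all Borel classifiers.

**Gaussian analysis.** Write $f=\sum_\alpha f_\alpha H_\alpha$ in the orthonormal Hermite basis, and let $f^{\le k}$ be its part of degree at most $k$. The notation $\alpha\subseteq S$ means that $\alpha_i=0$ for all $i\notin S$. Define the smoothing operator
$$P_tf(z)=\mathbb E_{z'\sim\gamma}f\big(e^{-t}z+\sqrt{1-e^{-2t}}\,z'\big).$$

**Fact 2.1** (see [4, 27]). *For Lipschitz functions and polynomials $f$:*

(a) *$P_tH_\alpha=e^{-t|\alpha|}H_\alpha$ and $\nabla P_tf=e^{-t}P_t\nabla f$.*

(b) *$\|(\partial_if)^{\le k-1}\|_{L^2}^2=\sum_{|\alpha|\le k}\alpha_if_\alpha^2$, and $\mathbb E\|\nabla f\|_2^2=\sum_\alpha|\alpha|f_\alpha^2$.*

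(c) *A polynomial $Q$ of degree $k$ has $\|Q\|_{L^4}\le3^{k/2}\|Q\|_{L^2}$. By duality, $\|g^{\le k}\|_{L^2}\le3^{k/2}\|g\|_{L^{4/3}}$ for all $g\in L^2$.*

## 3 Warmup Intuitions

**An accurate classifier need not be robust.** Let $p=\infty$, and consider the labels

$$y=\mathsf{sign}\Big(\underbrace{x_1}_{\text{pure part}}+\underbrace{\tfrac{\lambda}{\sqrt{d-1}}\textstyle\sum_{i\ge2}x_i}_{\text{dense mixture}}\Big).$$

The perturbation $-yr(1,\dots,1)$ moves the score by more than $\lambda r\sqrt{d-1}$. For fixed $\lambda$ and $r$, the labeling function itself therefore has robust error $1-o(1)$. Isotropic smoothing does not help, since it returns the same halfspace. In contrast, $\mathsf{sign}(x_1)$ has robust error at most $\lambda+r$.

**Robust linear scores use few coordinates.** If perturbations change $\langle w,x\rangle$ by at most $1$, then $\|w\|_1\le1/r$. Outside its $s$ largest entries, $w$ has Euclidean norm at most $1/(r\sqrt s)$. So $s=1/(r\varepsilon)^2$ coordinates determine the score up to $\varepsilon$. On these coordinates, the ℓ∞ ball has Euclidean radius $r\sqrt s=1/\varepsilon$, whatever $d$ and $r$ are.

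We need the same statement for nonlinear scores, whose important coordinates vary from point to point. We also need to find the coordinates from the labels alone.

## 4 Purification and Adversarial Training

Fix $\varepsilon\le1/10$. We use the parameters

$$\kappa=1-\varepsilon,\qquad\Lambda=\frac2{\varepsilon\rho},\qquad t=\Big(\frac\varepsilon\Lambda\Big)^2,\qquad k=\Big\lceil\frac1t\ln\frac1t\Big\rceil,$$

$$s_0=\Big\lceil\Big(\frac{3^k\Lambda^2\rho}{\varepsilon^2r}\Big)^{1/\beta}\Big\rceil,\qquad s=\Big\lceil\frac{4ks_0}{\varepsilon^2}\Big\rceil,\qquad\xi=\frac{\varepsilon\sqrt t}{(s+1)^{k/2}},$$

$$R=\frac{4\sqrt k\,3^k\Lambda^2}{\varepsilon^3},\qquad\Gamma=2e^{(R^2+4)/(4t)},\qquad D=\Big\lceil\frac1t\ln\frac{3R\Lambda\Gamma}{\varepsilon^3}\Big\rceil.$$

The numbers $R,\Gamma,D$ do not depend on $d$, $r$ or $p$.

### 4.1 Purification

---
**Algorithm 1** (coordinate purification)

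1. Using $O(\xi^{-2}k\log d)$ examples, compute a median-of-means estimate $\hat\varphi_\alpha$ of $\varphi_\alpha=\mathbb E[yH_\alpha(x)]$ for every $|\alpha|\le k$.
2. Call $\alpha$ *heavy* if $|\hat\varphi_\alpha|\ge2\xi$. Let $W_i$ be the sum of $\hat\varphi_\alpha^2$ over heavy $\alpha$ with $\alpha_i>0$.
3. Output $J=\{i:W_i\ge\varepsilon^2/s_0\}$ and $\hat\varphi=\sum_{\alpha\subseteq J,\,|\alpha|\le k}\hat\varphi_\alpha H_\alpha$.

---

### 4.2 Adversarial Training

Our model is a function $g(x_J,u)$, where $u\in\mathbb R$ is the budget variable. We want $|g|\le1$ and

$$|\nabla_xg|_*\le\partial_ug.\tag{4.1}$$

In words, a small increase of $u$ should compensate for an FGM step of the same size.

Write $g_\pm=g(\cdot,\pm\kappa)$ and define

$$\mathbf{Obj}(g)=\mathbb E\,\frac{1-y\,g(x,-\kappa y)}2=\frac12-\frac14\,\mathbb E_x\big[g_--g_++\varphi\cdot(g_-+g_+)\big].$$

Let $\widehat{\mathbf{Obj}}$ be the last expression with $\hat\varphi$ in place of $\varphi$.

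We treat $u$ as one more Gaussian coordinate and take $g=P_tQ$, where $Q$ is a polynomial in $(x_J,u)$. Its violation and training loss are

$$w_Q=\big(|\nabla_xQ|_*-\partial_uQ\big)_++\big(|Q|-1\big)_+,\qquad\mathbf{Loss}(Q)=\widehat{\mathbf{Obj}}(P_tQ)+\frac{\Gamma^2}{\varepsilon^4}\|w_Q\|_{L^2}^2.$$

---
**Algorithm 2** (adversarial training on the pure coordinates)

1. Minimize $\mathbf{Loss}(Q)$ to within $\varepsilon$ over polynomials with degree at most $D$ and $\|Q\|_{L^2}\le1$. Use projected stochastic subgradient descent on synthetic Gaussian points. Put $g=P_tQ$.
2. On $O(\varepsilon^{-2})$ fresh examples, choose $\theta\in[-1,1]$ to minimize the empirical value of
$$S(\theta)=\Pr[\,y\,g(x_J,-\kappa y)-\varepsilon\le y\theta\,].$$
3. Output $h(x)=\mathsf{sign}(g(x_J,0)-\theta)$.

---

## 5 Statements and Explanations of Our Main Results

### 5.1 Gaussian Inputs

**Theorem 5.1** (optimal robust learning). *Let $x\sim\gamma$, let the labels be arbitrary, and let $p\in(2,\infty]$ and $0<r\le\rho\le1$. Run Algorithms 1 and 2 with accuracy $\varepsilon/C$ for an absolute constant $C$, so that $k=\widetilde O(\rho^{-2}\varepsilon^{-4})$. With probability at least $0.9$:*

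(a) *Robust accuracy: $\mathcal E_{(1-\varepsilon)\mathcal K}(h)\le\mathsf{OPT}_{\mathcal K}+\varepsilon$.*

(b) *Purity: $h$ depends on at most $2^{O(k/\beta)}(\rho/r)^{1/\beta}$ coordinates.*

(c) *Samples: the algorithm uses $n=2^{O(k^2/\beta)}(\rho/r)^{k/\beta}\log d$ examples.*

(d) *Time: it runs in time $n\,d^{O(k)}+(2\rho/r)^{2^{O(k)}/\beta}$.*

(See Sections B and C.)

Taking $\rho=r$ constant gives the result in the abstract. For fixed $p,\rho,\varepsilon$, the time is polynomial in $d$ at *every* radius. Indeed, if $r\le\rho d^{-\beta}$ then $\mathcal K=B_2(\rho)$, so we may assume $\rho/r\le d^\beta$.

There is no conflict with the lower bound of [29], where the radius is about $d^{-1/4}$ times the noise level.

For convex concepts, both the Euclidean ball and the slack can be removed. Let $\mathcal C_m$ consist of the classifiers whose positive region is a closed convex set depending on $m$ linear forms. It contains all intersections of $m$ halfspaces.

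**Corollary 5.2** (the same radius). *For every $p>2$ and $r\le1/2$, there is an algorithm that, with probability at least $0.9$, outputs $h$ with*

$$\mathcal E_{B_p(r)}(h)\le\inf_{f\in\mathcal C_m}\mathcal E_{B_p(r)}(f)+\varepsilon.$$

*For fixed $p,m,\varepsilon$, it uses $\mathsf{poly}(1/r)\log d$ samples and $\mathsf{poly}(d)$ time.* (See Section D.)

If an accurate classifier is already available, the exponent $k$ of $d$ disappears.

**Corollary 5.3** (purifying a black box). *Suppose we can query a classifier $f$ with $\Pr[f(x)\ne y]\le e_0$. Without labeled data, and in time $\widetilde O(d^2)\cdot(2\rho/r)^{2^{O(k)}/\beta}$, we can find $h$ such that, with probability at least $0.9$,*
$$\mathcal E_{(1-\varepsilon)\mathcal K}(h)\le\mathsf{OPT}_{\mathcal K}+2e_0+\varepsilon.$$
(See Section D.)

The lower bound of [7] says that smoothing at a large ℓ∞ radius must drown most coordinates in noise. Corollary 5.3 shows that, for Gaussian inputs, a learner loses almost nothing by discarding them, and can determine which ones to keep.

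### 5.2 Dependent Coordinates and Lower Bounds

Call $\mu$ *strongly log-concave* if it has density $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq\mathbf I$.

**Theorem 5.4** (dependent coordinates). *Suppose the marginal $\mu$ is strongly log-concave and known to the learner. Then the guarantee of Theorem 5.1(a) can be achieved from $(2/r)^{\mathsf{poly}(1/(\rho\varepsilon))/\beta}\log d$ labeled examples.* (See Section E.)

**Theorem 5.5** (lower bounds). *Let $\varepsilon=0.01$ and $\rho\le0.01$. Consider learners that achieve the guarantee of Theorem 5.1(a), with probability $0.9$, for all labels.*

(a) *For Gaussian inputs, they need $\Omega(j\log(d/j))$ samples for every integer $1\le j\le d/8$ with $rj^\beta\le\rho$. In the case $p=2$, this is $\Omega(d)$.*

(b) *For Gaussian inputs and $j=\lfloor0.1/\rho\rfloor\le d$, they need $2^{j-1}$ samples. For fixed $\rho$, statistical query learners need $d^{\Omega(j)}$ queries or tolerance $d^{-\Omega(j)}$.*

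(c) *For independent unit-variance Laplace coordinates, $p=\infty$ and $r=\rho=0.01$, they need $d/2$ samples.*

(See Section F.)

Part (b) explains why we introduce $\rho$. With the ℓ∞ ball alone, that is with $\rho=r$, the sample complexity of competing with all classifiers is exponential in $1/r$.

## 6 Overview of the Learning Process

### 6.1 Removing the Dense Mixture

A robust classifier gives a score whose gradient is bounded in both $\ell_2$ and $\ell_q$. The first bound makes the score approximately low-degree. The second says that most partial derivatives are small on average. Such a derivative may be large on a rare event, but by hypercontractivity this contributes little at low degree. So the score nearly depends on some set $S$ of $s_0$ coordinates.

The learner need not identify $S$. Light label coefficients do not matter, because few multi-indices fit inside $S$. Heavy coefficients that touch $S\setminus J$ do not matter either, because each such coordinate carries weight below $\varepsilon^2/s_0$. One set $J$ therefore serves all robust scores.

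### 6.2 From FGM to All Perturbations

Integrating (4.1) along a segment shows that $y\,g(x+\delta,0)\ge y\,g(x,-\kappa y)$ for all $\delta\in\kappa\mathcal K$. Training enforces (4.1) only on average, however, and the attacker may look for the points where it fails.

After smoothing, the worst violation within Euclidean distance $R$ is at most $\Gamma$ times the average violation, in $L^2$. Without purification, $R$ would be $r\sqrt d$ for $p=\infty$, and $\Gamma$ would be exponential in $r^2d$. With purification, $\Gamma$ is a constant, and polynomials of constant degree are accurate enough.

## 7 Conclusion

Under Gaussian inputs, ℓ∞ robustness restricts a classifier so strongly that the optimal one can be learned without a concept class, from logarithmically many samples. Removing the dense mixture accounts for both the sample bound and the running time.

Three questions remain open. Can the doubly exponential dependence on $1/(\rho\varepsilon)$ be reduced? Is there an efficient version of Theorem 5.4? Is polynomial time possible at all radii for $p<2$, where the harmful perturbations are sparse?

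# Appendix: Complete Proofs

Section A contains two basic lemmas. Section B analyzes purification, and Section C analyzes training and proves Theorem 5.1. Section D proves the corollaries. Section E treats dependent coordinates, and Section F proves the lower bounds. Constants in $O(\varepsilon)$ are absolute.

## A Notations and Warmups

Let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. Let $\mathcal F$ be the class of functions $F:\mathbb R^d\to[-1,1]$ that are 1-Lipschitz in this norm. They satisfy $|\nabla F|_*\le1$ almost everywhere.

**Lemma A.1** (robust score). *For any marginal, there is $F\in\mathcal F$ with $\Pr[F(x)\ne y]\le\mathsf{OPT}_{\mathcal K}+\varepsilon$.*

*Proof.* Take $f$ with $\mathcal E_{\mathcal K}(f)\le\mathsf{OPT}_{\mathcal K}+\varepsilon$. Let $A_\pm$ be the set of $x$ such that $f=\pm1$ throughout $x+\mathcal K$. A point of $A_+$ and a point of $A_-$ are at distance more than 2, since otherwise their midpoint would receive both labels.

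Put $F(x)=\min\{1,\mathrm{dist}_{\mathcal K}(x,A_-)-1\}$, with $F\equiv1$ if $A_-$ is empty. Then $F=\pm1$ on $A_\pm$. So $F(x)=y$ whenever $f$ is robustly correct. □

For $w\in L^2(\gamma)$ on $\mathbb R^J\times\mathbb R$, define

$$w^*(x)=\sup\{P_t|w|(x+\delta,u):\ \|\delta\|_2\le R,\ |u|\le1\}.$$

**Lemma A.2** (from average to worst case). *$\|w^*\|_{L^2}\le\Gamma\|w\|_{L^2}$.*

*Proof.* Consider the two Gaussian laws that define $P_t$ at $z+\Delta$ and at $z$. Their likelihood ratio has second moment $\exp(\|\Delta\|_2^2/(e^{2t}-1))$ under the second law. By Cauchy–Schwarz,

$$\big(P_t|w|(z+\Delta)\big)^2\le e^{\|\Delta\|_2^2/(2t)}\,P_t(w^2)(z).$$

Thus $w^*(x)^2\le e^{(R^2+4)/(2t)}P_t(w^2)(x,u')$ for every $|u'|\le1$. Integrate over $x$ and over $u'\in[-1,1]$. This interval has Gaussian measure above $1/2$, and $P_t$ preserves integrals. □

## B Why the Dense Mixture Can Be Removed

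Call a Lipschitz function $a:\mathbb R^d\to[-1,1]$ *regular* if, almost everywhere, $\|\nabla a\|_2\le\Lambda$ and $\|\nabla a\|_q\le\Lambda\rho/r$.

We use the following elementary bound twice. If $S$ indexes the $j$ largest entries of a nonnegative vector $I$ (all entries, if $j\ge d$), then

$$\|I_{S^c}\|_2\le j^{-\beta}\|I\|_q.\tag{B.1}$$

Indeed, each remaining entry is at most $j^{-1/q}\|I\|_q$. So the sum of their squares is at most $(j^{-1/q}\|I\|_q)^{2-q}\|I\|_q^q$.

**Lemma B.1** (robust scores are nearly pure). *For every regular $a$, there is a set $S$ with $|S|\le s_0$ such that*

$$\sum_{\alpha:\ |\alpha|>k\text{ or }\alpha\not\subseteq S}a_\alpha^2\le2\varepsilon^2.$$

*Proof.* By Fact 2.1(b), the terms with $|\alpha|>k$ contribute at most $\Lambda^2/k\le\varepsilon^2$.

Let $I_i=\mathbb E|\partial_ia|$. Jensen's inequality gives $\|I\|_q\le\Lambda\rho/r$. Let $S$ index the $s_0$ largest entries of $I$. By Fact 2.1(b,c) and Hölder's inequality,

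$$\sum_{|\alpha|\le k,\ \alpha_i>0}a_\alpha^2\le\|(\partial_ia)^{\le k-1}\|_{L^2}^2\le3^k\|\partial_ia\|_{L^{4/3}}^2\le3^kI_i\|\partial_ia\|_{L^2}.$$

Sum over $i\notin S$. By Cauchy–Schwarz and (B.1), the total is at most
$$3^k\Lambda\|I_{S^c}\|_2\le3^k\Lambda^2(\rho/r)s_0^{-\beta}\le\varepsilon^2.\qquad\square$$

**Lemma B.2** (output of purification). *With probability at least $0.99$:*

(a) *$|J|\le s$, and $|\hat\varphi_\alpha-\varphi_\alpha|\le\xi$ for all $\alpha\subseteq J$ with $|\alpha|\le k$.*

(b) *For every $S$ with $|S|\le s_0$, we have $\sum_{|\alpha|\le k,\ \alpha\subseteq S,\ \alpha\not\subseteq J}\varphi_\alpha^2\le4\varepsilon^2$.*

*Proof.* There are at most $(d+1)^k$ indices, and $\mathbb E(yH_\alpha)^2=1$. With probability $0.99$, all the median-of-means estimates therefore have error at most $\xi$. Assume this holds.

A heavy index satisfies $\frac12|\hat\varphi_\alpha|\le|\varphi_\alpha|\le\frac32|\hat\varphi_\alpha|$. Hence $\sum_iW_i\le4k\|\varphi\|_{L^2}^2\le4k$, which proves (a).

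For (b), an index that is not heavy has $|\varphi_\alpha|\le3\xi$. Such indices inside $S$ contribute at most $9\xi^2(s_0+1)^k\le\varepsilon^2$. Each heavy index in the sum involves a coordinate of $S\setminus J$. So the heavy indices contribute at most $\frac94\sum_{i\in S\setminus J}W_i\le\frac94\varepsilon^2$. □

From now on we assume (a) and (b). We use no other property of Algorithm 1.

**Theorem B.3** (coordinate purification).

(a) *For every regular $a$, the function $a_J=\mathbb E[a\mid x_J]$ satisfies $|\mathbb E[y\,a]-\mathbb E[y\,a_J]|\le4\varepsilon$.*

(b) *We have $|v|_*\le R\|v\|_2$ for all $v\in\mathbb R^J$. Consequently, $\|\delta_J\|_2\le R$ for all $\delta\in\mathcal K$.*

*Proof.* (a) The difference is $\sum_{\alpha\not\subseteq J}\varphi_\alpha a_\alpha$. Take $S$ from Lemma B.1 and apply Cauchy–Schwarz to two groups of terms. Those with $|\alpha|>k$ or $\alpha\not\subseteq S$ contribute at most $\sqrt2\,\varepsilon$. The others contribute at most $2\varepsilon$, by Lemma B.2(b).

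(b) We have $|v|_*\le\max\{rs^\beta,\rho\}\|v\|_2$. Since $\beta\le1/2$, the definitions of $s$ and $s_0$ give
$$rs^\beta\le(10k/\varepsilon^2)^{1/2}\cdot3^k\Lambda^2\rho/\varepsilon^2\le R.$$
The second claim follows by duality. □

## C Robust Training After Purification

Call $Q$ *admissible* if it is a polynomial in $(x_J,u)$ with degree at most $D$ and $\|Q\|_{L^2}\le1$. We factor $P_t=P_t^xP_t^u$ according to the two groups of variables.

### C.1 The Objective Is Estimated Accurately

**Lemma C.1.** *For every admissible $Q$, we have $|\widehat{\mathbf{Obj}}(P_tQ)-\mathbf{Obj}(P_tQ)|\le\varepsilon$.*

*Proof.* Let $g=P_tQ$. Then $g_\pm=P_t^xb_\pm$, where $b_\pm=(P_t^uQ)(\cdot,\pm\kappa)$.

The density of $\mathcal N(\pm e^{-t}\kappa,1-e^{-2t})$ with respect to $\mathcal N(0,1)$ is at most $e^{\kappa^2/2}/\sqrt{1-e^{-2t}}\le1/t$. By Jensen's inequality, $\|b_\pm\|_{L^2}\le t^{-1/2}$.

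The functions $g_\pm$ depend only on $x_J$. Splitting their expansions at degree $k$ gives

$$|\mathbb E[(\varphi-\hat\varphi)g_\pm]|\le\xi(s+1)^{k/2}t^{-1/2}+e^{-tk}t^{-1/2}\le\varepsilon+\sqrt t\le2\varepsilon.$$

Each of these two errors enters the objective with weight $1/4$. □

### C.2 A Good Solution Exists and Can Be Found

**Lemma C.2.** *There is an admissible $Q^\star$ with $\mathbf{Loss}(Q^\star)\le\mathsf{OPT}_{\mathcal K}+O(\varepsilon)$.*

*Proof.* Take $F$ from Lemma A.1. Let $\psi(z)$ be $z/\varepsilon$ clipped to $[-1,1]$, and put

$$\Psi(x,u)=\psi(F(x)+u).$$

Almost everywhere, $\nabla_x\Psi=\psi'\nabla F$ and $\partial_u\Psi=\psi'\ge0$. So $\Psi$ satisfies (4.1). It is $\Lambda$-Lipschitz in the Euclidean norm, and each slice $\Psi(\cdot,u)$ is regular. If $F(x)=y$, then $\Psi(x,-\kappa y)=\psi(\varepsilon y)=y$. Hence $\mathbf{Obj}(\Psi)\le\mathsf{OPT}_{\mathcal K}+\varepsilon$.

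*Purify.* Let $\Psi_J$ be the average of $\Psi$ over the coordinates of $x$ outside $J$. By Theorem B.3(a), $\mathbf{Obj}(\Psi_J)\le\mathbf{Obj}(\Psi)+2\varepsilon$.

The set $\{(v,b):|v|_*\le b\}$ is a closed convex cone, and it is preserved by setting coordinates of $v$ to zero. So $\Psi_J$ still satisfies (4.1). It is also still bounded by 1 and has the same Lipschitz bounds.

*Smooth.* By Fact 2.1(a), $P_t\Psi_J$ satisfies (4.1) and is bounded by 1. Its violation is therefore zero.

We compare $P_{2t}\Psi_J$ with $\Psi_J$ on the slices $u=\pm\kappa$. Applying $P_{2t}^u$ changes a value by at most $(2t+2\sqrt t)/\varepsilon\le2\varepsilon$. Since $(1-e^{-2tj})^2\le2tj$ for $j\ge0$, Fact 2.1 shows that $P_{2t}^x$ changes a slice by at most $\sqrt{2t}\,\Lambda\le2\varepsilon$ in $L^2$. Thus
$$\mathbf{Obj}(P_{2t}\Psi_J)\le\mathbf{Obj}(\Psi_J)+4\varepsilon.$$

*Truncate.* Let $Q^\star=(P_t\Psi_J)^{\le D}$, which is admissible, and let $T=P_t\Psi_J-Q^\star$. By Fact 2.1,
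$$\|T\|_{L^2}\le e^{-tD},\qquad(\mathbb E\|\nabla T\|_2^2)^{1/2}\le\Lambda e^{-tD}.$$

Theorem B.3(b) gives $w_{Q^\star}\le R\|\nabla_xT\|_2+|\partial_uT|+|T|$. Hence

$$\Gamma\|w_{Q^\star}\|_{L^2}\le3R\Lambda\Gamma e^{-tD}\le\varepsilon^3,$$

and the penalty in $\mathbf{Loss}(Q^\star)$ is at most $\varepsilon^2$.

Finally, $P_tQ^\star=P_{2t}\Psi_J-P_tT$. By Lemma A.2, both slices of $P_tT$ have $L^2$ norm at most $\Gamma e^{-tD}\le\varepsilon$. Combining these bounds with Lemma C.1 completes the proof. □

**Lemma C.3.** *Step 1 of Algorithm 2 succeeds with probability at least $0.99$ in time $\mathsf{poly}((s+2)^D,\Gamma)$.*

*Proof.* Represent $Q$ by its $M\le(s+2)^D$ Hermite coefficients. The feasible set is the Euclidean unit ball. The first term of the loss is an explicit affine function. Its gradient has norm $O(t^{-1/2})$, by the proof of Lemma C.1.

For each point $z$, the map $Q\mapsto w_Q(z)$ is convex, nonnegative, and zero at $Q=0$. It has Lipschitz constant at most

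$$B(z)=3R\Big(\sum_{|\alpha|\le D}H_\alpha(z)^2+\|\nabla H_\alpha(z)\|_2^2\Big)^{1/2}.$$

So $w_Q(z)^2$ is convex in $Q$, with subgradients of norm at most $2B(z)^2$ on the unit ball. Computing one requires a single FGM perturbation.

By Fact 2.1(c) and Minkowski's inequality, $\mathbb EB^4\le81R^49^DM^2(D+1)^2$. The stochastic subgradients of the loss therefore have second moment at most $G^2$, where $G=\mathsf{poly}((s+2)^D,\Gamma)$.

After $N$ steps, averaged projected stochastic subgradient descent has expected optimality gap $O(G/\sqrt N)$ [26]. Take $N=O(G^2/\varepsilon^2)$ and apply Markov's inequality. □

### C.3 Robustness Against All Perturbations

**Lemma C.4.** *Let $g=P_tQ$ and $w=w_Q$. For all $x$, all $y\in\{\pm1\}$ and all $\delta\in\kappa\mathcal K$,*

$$|g(x_J,\pm\kappa)|\le1+w^*(x_J),\qquad y\,g(x_J+\delta_J,0)\ge y\,g(x_J,-\kappa y)-w^*(x_J).$$

*Proof.* Jensen's inequality and Fact 2.1(a) give, at every point,
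$$|g|\le1+P_tw,\qquad|\nabla_xg|_*-\partial_ug\le P_tw.$$
The first claim follows.

For the second, consider $z(\lambda)=(x_J+\lambda\delta_J,\ -(1-\lambda)\kappa y)$ for $\lambda\in[0,1]$. By Theorem B.3(b), this segment lies in the set over which $w^*(x_J)$ takes its supremum. Therefore

$$\frac{d}{d\lambda}\,y\,g(z(\lambda))=y\langle\nabla_xg,\delta_J\rangle+\kappa\,\partial_ug\ \ge\ -\kappa\big(|\nabla_xg|_*-\partial_ug\big)\ \ge\ -w^*(x_J).$$

Integrate over $\lambda$. □

*Proof of Theorem 5.1.* Let $Q$ be the trained polynomial and put $\omega=\Gamma\|w_Q\|_{L^2}$. By Lemma A.2, $\|w^*\|_{L^2}\le\omega$. Lemmas C.1–C.3 give

$$\mathbf{Obj}(g)+\omega^2/\varepsilon^4\le\mathsf{OPT}_{\mathcal K}+O(\varepsilon).$$

The first part of Lemma C.4 gives $\mathbf{Obj}(g)\ge-\omega/2$. It follows that $\omega=O(\varepsilon^2)$ and $\mathbf{Obj}(g)\le\mathsf{OPT}_{\mathcal K}+O(\varepsilon)$.

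If $h(x+\delta)\ne y$, then $y\,g(x_J+\delta_J,0)\le y\theta$. So the second part of Lemma C.4 and Markov's inequality give, for every $\theta$,

$$\mathcal E_{\kappa\mathcal K}(h)\le S(\theta)+\Pr[w^*>\varepsilon]\le S(\theta)+O(\varepsilon^2).$$

Now let $\theta$ be uniform on $[-1,1]$, and put $Y=y\,g(x_J,-\kappa y)$. Since $1-Y+w^*\ge0$,

$$\mathbb E_\theta S(\theta)\le\mathbb E\,\frac{(1-Y+\varepsilon)_+}2\le\mathbf{Obj}(g)+\frac{\varepsilon+\omega}2.$$

Hence some $\theta$ has $S(\theta)\le\mathsf{OPT}_{\mathcal K}+O(\varepsilon)$. For each label, the events defining $S$ are nested in $\theta$. So $O(\varepsilon^{-2})$ examples estimate $S$ uniformly to within $\varepsilon$, with probability $0.99$. This proves (a) after rescaling $\varepsilon$.

Parts (b) and (c) follow from $|J|\le s=2^{O(k/\beta)}(\rho/r)^{1/\beta}$ and the choice of $\xi$. Part (d) follows from Lemma C.3, since $D$ and $\ln\Gamma$ are $2^{O(k)}$. □

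## D Convex Concepts and Black Boxes

*Proof of Corollary 5.2.* Put $B=B_p(r)$, $\tau=\varepsilon m^{-1/4}$, $\rho=\max\{r,\tau\}$, $\eta=\varepsilon^2$ and $\mathcal K'=(1+\eta)\mathcal K$. In both cases for $\rho$, we have $\mathcal K\subseteq B+B_2(\tau)$. We claim that

$$\mathsf{OPT}_{\mathcal K'}\le\mathcal E_B(f)+O(\varepsilon)\quad\text{for all }f\in\mathcal C_m.$$

Given the claim, apply Theorem 5.1 to $\mathcal K'$ with accuracy $\eta/2$. Since $(1-\eta/2)\mathcal K'\supseteq B$, the corollary follows after rescaling $\varepsilon$.

To prove the claim, let $C$ be the positive region of $f$, and let $A=\{x:x+B\subseteq C\}$. If $\gamma(A)<\varepsilon$, the constant classifier $-1$ suffices.

Otherwise, use the classifier with positive region $A+\mathcal K'$. It is robustly positive on $A$ and robustly negative outside $A+2\mathcal K'$. The classifier $f$ is robustly positive only on $A$, and robustly negative only outside $A+2B$. The additional error is thus at most

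$$\gamma\big(A+(2+2\eta)B+B_2(4\tau)\big)-\gamma(A+2B).$$

These sets are convex and depend on the same $m$ linear forms. Convex subsets of $\mathbb R^m$ have Gaussian surface area at most $4m^{1/4}$ [5]. So the summand $B_2(4\tau)$ adds measure at most $16\varepsilon$.

The function $v(\lambda)=\gamma(A+\lambda B)$ is log-concave, because $\gamma$ is. Hence
$$v(2+2\eta)\le v(2)^{1+\eta}v(0)^{-\eta}\le v(2)\,\varepsilon^{-\eta}\le v(2)+O(\varepsilon).\qquad\square$$

*Proof of Corollary 5.3.* Use $f(x)$ as the label. This changes the robust error of every classifier by at most $e_0$. It remains to obtain the conclusions of Lemma B.2 quickly. Define

$$W_i=\sum_{\alpha_i>0}e^{-|\alpha|/k}f_\alpha^2=\mathbb E[f(x)f(x')]-\mathbb E[f(x)f(x'')].$$

Here $x'$ is an $e^{-1/k}$-correlated copy of $x$, and $x''$ is $x'$ with coordinate $i$ resampled. We have $\sum_iW_i\le k/e$.

Let $\tau=\varepsilon^2/(2s_0)$. Estimate every $W_i$ to within $\tau/2$ by sampling, and let $J$ contain the coordinates whose estimates are at least $\tau$. Then $|J|\le2k/(e\tau)\le s$. The sum in Lemma B.2(b) is at most $e\cdot s_0\cdot\frac32\tau\le4\varepsilon^2$.

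Estimate only the Hermite coefficients inside $J$, and run Algorithm 2. □

## E Purification With Dependent Coordinates

Here $\mu$ is strongly log-concave, and expectations are under $\mu$. We use four standard facts.

- *Log-Sobolev inequality* [4]: $\mathrm{Ent}(v^2)\le2\,\mathbb E\|\nabla v\|_2^2$.
- *Brascamp–Lieb inequality* [10]: if a density $e^{-U}$ has $\nabla^2U\succeq\mathbf D^{-2}$ for a positive diagonal matrix $\mathbf D$, then $\mathrm{Var}(G)\le\mathbb E\|\mathbf D\nabla G\|_2^2$ under this density.
- *Contraction* [10, 13]: every coordinate marginal of $\mu$ is the image of a standard Gaussian of the same dimension under a 1-Lipschitz map.
- *Diffusion operators* [4, Chapter 3]: let $LG=\mathrm{div}(\mathbf D^2\nabla G)-\langle\nabla V,\mathbf D^2\nabla G\rangle$. Then $\{G-LG:G\in C_c^\infty\}$ is dense in $L^2(\mu)$. For such $G$, the integrated Bochner formula and convexity of $V$ give $\mathbb E(LG)^2\ge\mathbb E\|\mathbf D\nabla^2G\,\mathbf D\|_F^2$.

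We no longer have a Hermite basis. Instead, we smooth with a diffusion that moves slowly on the important coordinates and at full speed on the others.

**Theorem E.1** (junta theorem). *Let $F\in\mathcal F$ and $\zeta\in(0,1)$. Put*
$$\sigma=\zeta\rho,\qquad N=e^{3/\sigma^4},\qquad s_1=\big\lceil(\sqrt N/(r\zeta))^{1/\beta}\big\rceil.$$
*There are a set $S$ with $|S|\le s_1$ and a function $F_0:\mathbb R^S\to[-1,1]$, which is $(1/\sigma)$-Lipschitz in the Euclidean norm, such that $\|F-F_0(x_S)\|_{L^2}\le9\zeta$.*

*Proof.* Let $I_i=\mathbb E|\partial_iF|$, so that $\|I\|_q\le1/r$. Let $S$ index its $s_1$ largest entries. Let $\mathbf D$ have diagonal entries $\sigma$ on $S$ and $1$ elsewhere.

Choose $G\in C_c^\infty$ with $\|G-LG-F\|_{L^2}\le\zeta$. Put $v=\mathbf D\nabla G$ and $Z^2=\mathbb E\|v\|_2^2+\mathbb E(LG)^2$. Integration by parts gives

$$Z^2=\mathbb E[(G-LG)(-LG)]\le\mathbb E\langle\mathbf D\nabla F,v\rangle+\zeta Z.\tag{E.1}$$

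The Bochner inequality gives $\sum_i\mathbb E\|\nabla v_i\|_2^2\le Z^2/\sigma^2$.

Let $E_i$ be the event $\{|\partial_iF|>NI_i\}$. It has probability at most $1/N$. We split the inner product in (E.1) into three parts.

*Pure coordinates.* The terms with $i\in S$ contribute at most $(\sigma/\rho)Z=\zeta Z$.

*Dense mixture.* We have $\mathbb E[(\partial_iF)^2\mathbb 1_{E_i^c}]\le NI_i^2$. By (B.1), the terms with $i\notin S$, restricted to $E_i^c$, contribute at most $\sqrt N\|I_{S^c}\|_2Z\le\zeta Z$.

*Rare large derivatives.* Apply the entropy inequality $\mathbb E[v_i^2X]\le\mathrm{Ent}(v_i^2)+\mathbb E[v_i^2]\ln\mathbb Ee^X$ with $X=(\ln N)\mathbb 1_{E_i}$. Since $\mathbb Ee^X\le2$, the log-Sobolev inequality gives

$$\sum_i\mathbb E[v_i^2\mathbb 1_{E_i}]\le\frac{2Z^2/\sigma^2+Z^2}{\ln N}\le\sigma^2Z^2.$$

By Cauchy–Schwarz, the remaining terms contribute at most $\sigma Z/\rho=\zeta Z$.

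Together with (E.1), these bounds show that $Z\le4\zeta$. Hence $\|F-G\|_{L^2}\le5\zeta$.

Now let $o=x_S+\sigma z$ for an independent standard Gaussian $z$. The potential of $x$ given $o$ has Hessian at least $\mathbf D^{-2}$. By Brascamp–Lieb, $\mathbb E\,\mathrm{Var}(G\mid o)\le\mathbb E\|v\|_2^2\le16\zeta^2$. So $F_1(o)=\mathbb E[F\mid o]$ satisfies
$$\|F-F_1(o)\|_{L^2}\le\|F-\mathbb E[G\mid o]\|_{L^2}\le9\zeta.$$

We have $\nabla F_1(o)=\sigma^{-2}\mathrm{Cov}(F,x_S\mid o)$. Brascamp–Lieb gives $\mathrm{Cov}(x_S\mid o)\preceq\sigma^2\mathbf I$, and $|F|\le1$. Thus $\|\nabla F_1\|_2\le1/\sigma$. Take $F_0(x_S)=\mathbb E_zF_1(x_S+\sigma z)$ and apply Jensen's inequality. □

*Proof of Theorem 5.4.* Take $\zeta=\varepsilon^2$ and $k_1=\lceil(\sigma\zeta)^{-2}\rceil$.

Fix $S$, and let $T$ be a 1-Lipschitz map from the Gaussian to the law of $x_S$. The map $F_0\mapsto F_0\circ T$ preserves $L^2$ distances. By Fact 2.1(b), $F_0\circ T$ is within $\zeta$ of its Hermite part of degree at most $k_1$. That part lies in a unit ball of dimension at most $(s_1+1)^{k_1}$.

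Take a $\zeta$-net of this ball for each $S$. By Theorem E.1, this partitions $\mathcal F$ into $N_1$ classes of $L^2(\mu)$-diameter at most $22\zeta$, where

$$\ln N_1\le s_1\ln(d+1)+(s_1+1)^{k_1}\ln(3/\zeta).$$

Choose one member of $\mathcal F$ from each class. This choice depends only on $\mu$ and the parameters.

Using $O(\varepsilon^{-2}\ln(2N_1))$ examples, select the representative $F'$ that minimizes the empirical probability of $yF'(x)\le1-\varepsilon$. The representative of the function in Lemma A.1 has true probability at most $\mathsf{OPT}_{\mathcal K}+\varepsilon+(22\zeta/\varepsilon)^2$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the selected one has true probability at most $\mathsf{OPT}_{\mathcal K}+O(\varepsilon)$.

If $yF'(x)>1-\varepsilon$, then $yF'>0$ throughout $x+(1-\varepsilon)\mathcal K$, because $F'\in\mathcal F$. Output $\mathsf{sign}(F')$ and rescale $\varepsilon$. □

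## F Lower Bounds

*Proof of Theorem 5.5.* We use throughout that clean error is at most robust error.

(a) Let $y=\mathsf{sign}\langle w,x\rangle$, where $w=\mathbf 1_S/\sqrt j$ and $|S|=j$. Then $|w|_*=\max\{rj^\beta,\rho\}=\rho$, so $\mathsf{OPT}_{\mathcal K}\le\rho$.

The Gilbert–Varshamov bound gives $e^{\Omega(j\log(d/j))}$ such sets with pairwise intersections of size at most $3j/4$. The corresponding halfspaces disagree with probability at least $\arccos(3/4)/\pi>0.2$. A hypothesis of error at most $0.02$ therefore identifies $S$. Each example carries at most one bit about $S$, so Fano's inequality gives the bound.

(b) Every function of the signs of $j$ coordinates has robust error at most $j\Pr[|x_1|\le\rho]\le0.08$ on its own labels, because $\mathcal K\subseteq B_\infty(\rho)$. A successful learner thus has expected error at most $0.09+0.1<1/4$.

Choose the function uniformly at random. With at most $2^{j-1}$ examples, at least half of the sign patterns are unseen. The expected error is then at least $1/4$, a contradiction.

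The $\binom dj$ parities of $j$ signs are pairwise uncorrelated. The statistical query claim follows from the statistical-dimension lower bound of [8].

(c) Choose $b\in\{\pm1\}^d$ uniformly, and let $y=b_i$, where $i$ maximizes $|x_i|$. The $|x_i|$ are exponential with rate $\sqrt2$. By memorylessness, so is the gap between the two largest.

The label is unchanged by every perturbation if this gap exceeds $2r$. Hence $\mathsf{OPT}_{\mathcal K}\le2\sqrt2\,r<0.03$. With at most $d/2$ examples, at least half of the entries of $b$ are unseen. The expected error is then at least $1/4$, a contradiction as in (b). □
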